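# The Strongest Facets for the Steiner Problem in a Directed Graph

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** *Myung showed that every nontrivial facet of the directed Steiner polytope has a positive coefficient on an arc entering some Steiner node. We ask how strong an inequality with nonnegative coefficients can be, relative to the cut relaxation, if this happens at no more than $k$ Steiner nodes. The graph and the number of demand nodes are unrestricted. The answer is $4/3$ for $k=1$, and $k/4+1/2+o(1)$ as $k\to\infty$. Up to the $o(1)$ term, it is attained by one of Myung's facets with 0-1 coefficients. The same values give the worst integrality gap of the cut relaxation on graphs with $k$ Steiner nodes.*

Key words: Steiner problem in a directed graph, facets, strength of inequalities, integrality gap.

## 1. Introduction

An instance of the Steiner Problem in a Directed Graph (SPDG) consists of a directed graph with nonnegative arc costs, a root $r$, a set $I$ of demand nodes and a set $J$ of Steiner nodes. One seeks a cheapest set of arcs containing a path from $r$ to each demand node. The standard lower bound is the linear relaxation of Aneja's cut formulation [3]. Following Goemans [10], we measure a valid inequality by its *strength*, the ratio of its right hand side to the minimum of its left hand side over this relaxation.

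Say that an inequality *charges* a Steiner node if some arc entering that node has a positive coefficient. Myung [14, Theorem 4] proved that a facet which charges no Steiner node is trivial. This extends the theorem of Edmonds [6] and Fulkerson [9] for $J=\emptyset$, and it has a counterpart in network coding due to Wu, Jain and Kung [17]. Myung also derived facets with 0-1 coefficients from set covering matrices. They are far from the only facets: Fischetti [7] found families with exponentially large coefficients.

These results suggest a question. How strong can an inequality be if it charges at most $k$ Steiner nodes, and can general coefficients do better than Myung's? Let $\gamma(k)$ be the supremum of these strengths. The integrality gap of the cut relaxation has mainly been studied in terms of the number of demand nodes or of all nodes; see Zosin and Khuller [18], Friggstad, Könemann and Shadravan [8], and Li and Laekhanukit [12]. In terms of $k$, familiar set covering instances, called combination networks in coding theory [15], give a lower bound of about $k/4$. A linear upper bound is not hard to obtain, but we know of no earlier determination of its constant.

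In this paper, we prove that $\gamma(1)=4/3$ and that, for all sufficiently large $k$,
$$\frac k4+\frac12\;\le\;\gamma(k)\;\le\;\frac k4+\frac12+k^{-1/5}.$$
The lower bound comes from a facet of Myung's type with exponentially many demand nodes. Thus cycles, deep layering, uncharged Steiner nodes and arbitrary coefficients together add only $o(1)$ to the strength of that facet. We do not determine $\gamma(k)$ exactly for any fixed $k\ge2$.

The next section fixes notation. In section 3, we treat $k\le1$. In section 4, we give the lower bound, introduce a rounding procedure, and derive upper bounds valid for every $k$. In section 5, we prove the sharp upper bound and apply it to packing Steiner arborescences.

## 2. Notation and Problem Formulation

Let $G=(V,E)$ with $V=\{r\}\cup I\cup J$ and $I\neq\emptyset$. We assume that every demand node is reachable from $r$, and we discard loops and arcs entering $r$. The sets of arcs entering and leaving $U\subseteq V$ are $\delta^-(U)$ and $\delta^+(U)$. We write $x(E')=\sum_{e\in E'}x_e$, $\chi^{E'}$ for the incidence vector of $E'$, and $t^+=\max\{t,0\}$. The cut relaxation is
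$$Q=\{x\in\mathbb R^E_+ \mid x(\delta^-(U))\ge1\ \text{ for all } U\subseteq V\setminus\{r\}\text{ with }U\cap I\ne\emptyset\}.$$
As in [14], $F(A)$ is the convex hull of the 0-1 points of $Q$. For $c\ge0$, let $\operatorname{opt}(c)=\min\{cx\mid x\in F(A)\}$. This minimum is attained by a Steiner arborescence, which enters each node at most once.

The vector $c$ *charges* $j\in J$ if $c_e>0$ for some $e\in\delta^-(j)$. Since $cx\ge c_0$ is valid exactly when $c_0\le\operatorname{opt}(c)$, the number $\gamma(k)$ is the least one such that
$$\operatorname{opt}(c)\le\gamma(k)\,cx$$
for every graph, every $c\ge0$ charging at most $k$ Steiner nodes, and every $x\in Q$.

Let $\{r\}\cup I\subseteq T\subseteq V$. A nonnegative vector $z$ on the arcs of the induced subgraph $G[T]$ *spans* $T$ if, in $G[T]$, we have $z(\delta^-(U))\ge1$ for every nonempty $U\subseteq T\setminus\{r\}$.

**Theorem 1 (Edmonds [6], Fulkerson [9])** *If $z$ spans $T$ and $c\ge0$, then $G[T]$ has a spanning arborescence rooted at $r$ of cost at most $cz$. In particular, $\operatorname{opt}(c)\le cz$.*

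**Remark 1** Let $x\in Q$. The following facts are used throughout.

(i) In bounding $\operatorname{opt}(c)$ by a multiple of $cx$, we may delete the arcs with $x_e=0$, and raise $x_e$ to $\max\{x_e,1\}$ when $c_e=0$. In upper bound proofs we always assume that this has been done.

(ii) For each $i\in I$, flow decomposition gives a random path from $r$ to $i$ which uses each arc $e$ with probability at most $x_e$.

(iii) Let $\{r\}\cup I\subseteq T$, and let $U\subseteq T\setminus\{r\}$ meet $I$. Then the arcs from $T\setminus U$ to $U$ have total $x$-value at least $1-x(\delta^+(T))$. This is the cut inequality for $U\cup(V\setminus T)$.

## 3. Inequalities Charging at Most One Steiner Node

The first equality below is known [14, 17]. We include it because the same argument proves both.

**Theorem 2** *$\gamma(0)=1$ and $\gamma(1)=4/3$.*

**Proof.** Let $x\in Q$, and delete the nodes not reachable from $r$. Let $j$ be the charged node, if there is one. Let $T$ be the set of nodes reachable from $\{r\}\cup I$ by paths avoiding $j$. Following such a path, we see that

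$(*)$ every $U\subseteq J$ which meets $T$ is entered by a zero cost arc of $G[T]$.

If $T=V$, then $x$ spans $T$ and $\operatorname{opt}(c)\le cx$. This gives $\gamma(0)=1$.

Otherwise $\delta^+(T)$ is nonempty and all its arcs enter $j$. Put $y=x(\delta^+(T))$, and let $e$ be a cheapest arc of $\delta^+(T)$. Then $x+(1-y)^+\chi^{\{e\}}$ spans $V$. Indeed, sets meeting $T$ are covered by $x\in Q$ or by $(*)$. A subset of $V\setminus T$ containing $j$ is entered by all of $\delta^+(T)$. Any other nonempty subset of $V\setminus T$ is entered by a zero cost arc. Hence
$$\operatorname{opt}(c)\le cx+(1-y)^+c_e. \tag{1}$$
We may therefore assume $y<1$. By $(*)$ and Remark 1(iii), the restriction of $x/(1-y)$ to $G[T]$ spans $T$, so
$$(1-y)\operatorname{opt}(c)\le cx-yc_e. \tag{2}$$
Adding $y$ times (1) to $1-y$ times (2) gives $(1-y+y^2)\operatorname{opt}(c)\le cx$. Since $1-y+y^2\ge3/4$, we have $\gamma(1)\le4/3$.

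For the lower bound we use a familiar cyclic example of coding gain. Let $I=\{a,b,u\}$ and $J=\{j\}$. The arcs $(r,a),(r,b),(u,j)$ have cost one, and the arcs $(a,u),(b,u),(j,a),(j,b)$ have cost zero. Every solution uses two of the first three arcs. Each demand node has two arc-disjoint paths from $r$, so $x\equiv1/2$ lies in $Q$, and it costs $3/2$. $\square$

## 4. Bounds for Every Number of Charged Nodes

For $2\le t\le k-1$, let $G_{k,t}$ have $k$ Steiner nodes and one demand node $i$ for each $t$-subset $J_i$ of $J$. Its arcs are $(r,j)$ for $j\in J$, and $(j,i)$ for $j\in J_i$. The inequality
$$\sum_{j\in J}x_{rj}\ge k-t+1 \tag{3}$$
is Myung's inequality for the incidence matrix of the $t$-subsets. Such matrices go back to work on the plant location polytope [4, 5]. The next statement is essentially known [14, 15], and we give its short proof.

**Theorem 3** *Inequality (3) defines a facet of $F(A)$ of strength $t(k-t+1)/k$. Hence, for $k\ge3$,*
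$$\gamma(k)\ge\frac1k\left\lfloor\frac{(k+1)^2}{4}\right\rfloor\ge\frac k4+\frac12 .$$

**Proof.** A set $J'\subseteq J$ meets every $J_i$ if and only if $|J'|\ge k-t+1$, so (3) is valid. Deleting any one arc leaves the problem feasible, so $F(A)$ is full dimensional.

Each $J'$ of size $k-t+1$ gives a tight point, consisting of the arcs from $r$ to $J'$ and all arcs entering $I$. Any given arc $(j,i)$ can be removed from one of these points: choose $J'$ to contain another element of $J_i$. Thus an equation holding on the face has zero coefficients on the arcs entering $I$. Exchanging elements of $J'$ shows that its other coefficients are equal. So the face is a facet.

The point $x\equiv1/t$ lies in $Q$. Averaging the cut inequalities for the sets $J_i\cup\{i\}$ gives $\sum_jx_{rj}\ge k/t$ on $Q$. This proves the formula for the strength. Now take $t=\lceil k/2\rceil$. $\square$

We turn to upper bounds. Fix $c$ and $x\in Q$. Let $K$ be a set of exactly $k$ Steiner nodes containing the charged ones, where isolated nodes are added if necessary. For $v\in K$ and $e\in\delta^-(v)$, define the *level* of $e$ by
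$$\ell(e)=\int_0^{c_e}\frac{dp}{h_v(p)},\qquad\text{where } h_v(p)=x(\{f\in\delta^-(v)\mid c_f>p\}).$$
Every zero cost arc of $G$ is given level zero. For $\lambda\ge0$, put
$$a_v(\lambda)=x(\{e\in\delta^-(v)\mid \ell(e)>\lambda\}),\qquad \varphi_v(\lambda)=\int_0^\lambda a_v,$$
$$s(\lambda)=\sum_{v\in K}a_v(\lambda),\qquad q(\lambda)=\sum_{v\in K}a_v(\lambda)^2 .$$
The $a_v$ are nonincreasing, right continuous step functions which eventually vanish. By the Cauchy–Schwarz inequality, $s^2\le kq$.

**Remark 2** For $v\in K$, $e\in\delta^-(v)$ and $\lambda\ge0$,
$$c_e=\varphi_v(\ell(e)),\qquad \sum_{f\in\delta^-(v)}x_f\,(c_f-\varphi_v(\lambda))^+=\int_\lambda^\infty a_v^2. \tag{4}$$
To see this, let $0=p_0<p_1<\cdots$ list zero and the distinct positive costs in $\delta^-(v)$. Between the levels corresponding to $p_{n-1}$ and $p_n$, the function $a_v$ equals $h_v(p_{n-1})$. This interval has length $(p_n-p_{n-1})/h_v(p_{n-1})$, which gives the first identity. It follows that $(c_f-\varphi_v(\lambda))^+$ is the integral of $a_v$ over $\{\lambda'\mid\lambda\le\lambda'<\ell(f)\}$. Multiplying by $x_f$ and summing gives the second.

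The following procedure is Prim's rule [16] with levels in place of costs. Its input is a number $0\le\mu<1$ and a node set $T_0\ni r$ such that every arc of positive cost has its head in $T_0\cup K$.

**Procedure L**

(i) Set $T=T_0$ and $B=\emptyset$.

(ii) Stop if $x(\delta^+(T))<1-\mu$ and no zero cost arc leaves $T$.

(iii) Otherwise choose an arc of least level in $\delta^+(T)$. Add it to $B$, add its head to $T$, and return to (ii).

At termination, every node of $T$ is reachable from $T_0$ along $B$. Let $K(\lambda)\subseteq K\setminus T_0$ be the set of heads of the arcs of $B$ whose level exceeds $\lambda$. By (4),
$$c(B)=\int_0^\infty\sum_{v\in K(\lambda)}a_v(\lambda)\,d\lambda. \tag{5}$$

**Theorem 4** *If $K(\lambda)\ne\emptyset$, then some $u\in K(\lambda)$ satisfies*
$$\sum_{v\in K(\lambda)\cup(K\cap T_0)}a_v(\lambda)\le s(\lambda)+a_u(\lambda)-(1-\mu). \tag{6}$$
*In particular, $s(\lambda)\ge1-\mu$ for such $\lambda$. Moreover, $c(B)\le\dfrac{k+3}{4(1-\mu)}\displaystyle\int_0^\infty q$.*

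**Proof.** Let $u$ be the last node of $K(\lambda)$ to be added, and let $T'$ be the set $T$ just before that step. Every arc leaving $T'$ has level greater than $\lambda$, so it has positive cost and enters $K\setminus T'$. Since the procedure did not stop at $T'$,
$$\sum_{v\in K\setminus T'}a_v(\lambda)\ge x(\delta^+(T'))\ge1-\mu .$$
The nodes on the left of (6) lie in $(K\cap T')\cup\{u\}$, and (6) follows.

The Cauchy–Schwarz inequality with the vector $(2,1,\dots,1)$ gives $(s+a_u)^2\le(k+3)q$. Therefore
$$s+a_u-(1-\mu)\le\frac{(s+a_u)^2}{4(1-\mu)}\le\frac{(k+3)\,q}{4(1-\mu)},$$
and (5) gives the last assertion. $\square$

**Theorem 5** *For every $k$, the following statements hold.*

(i) *If $c\ge0$ charges at most $k$ Steiner nodes and vanishes on the arcs entering $I$, then $\operatorname{opt}(c)\le\frac{k+3}{4}\,cx$ for all $x\in Q$.*

(ii) *$\gamma(k)\le\frac{k+7}{4}+\sqrt{k+3}$.*

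**Proof.** By (4), $\int_0^\infty q\le cx$. For (i), run Procedure L with $T_0=\{r\}$ and $\mu=0$. At termination $x(\delta^+(T))<1$, so $I\subseteq T$ and $B$ is a solution. Apply Theorem 4.

For (ii), take $T_0=\{r\}\cup I$ and $0<\mu<1$. The restriction of $\chi^B+x/\mu$ to $G[T]$ spans $T$. Indeed, a set missing $I$ is entered by $B$, and Remark 1(iii) applies to a set meeting $I$. Hence
$$\operatorname{opt}(c)\le\left(\frac{k+3}{4(1-\mu)}+\frac1\mu\right)cx .$$
Choose $1/\mu=1+\frac12\sqrt{k+3}$. $\square$

## 5. The Strongest Facets

We now remove the error term of order $\sqrt k$ in Theorem 5(ii).

**Theorem 6** *For all sufficiently large $k$, $\gamma(k)\le k/4+1/2+k^{-1/5}$.*

**Proof.** Put
$$\eta=k^{-1/5},\qquad\rho=\frac k4+\frac12+\eta,\qquad\mu=k^{-2},\qquad D=\lceil10\sqrt k\,\rceil .$$
We show that $\operatorname{opt}(c)\le\rho\,cx$. Every requirement that $k$ be large is independent of the instance. Call an arc *hard* if it has positive cost and enters a Steiner node.

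The plan is to buy a few paths before running Procedure L. Some of them lead to the nodes which could make the term $a_u$ in (6) large. The others connect most demand nodes well enough that the factor $1/\mu$ is rarely needed. Claims 1 and 2 ensure that these paths are affordable, Claims 3 and 4 select their ends, and Claims 5 and 6 bound the cost.

**Claim 1** *We may assume that the hard arcs have total $x$-value at most $4$, and that every arc from $I$ to $J$ is hard.*

**Proof.** Let $\lambda_1$ be the least $\lambda\ge0$ with $s(\lambda)\le4$. Put $\bar c_e=(c_e-\varphi_v(\lambda_1))^+$ if $e$ enters $v\in K$, and $\bar c_e=c_e$ otherwise. For $\lambda<\lambda_1$ we have $s\le s^2/4\le kq/4$. An arborescence enters each node at most once, so by (4),
$$\operatorname{opt}(c)\le\operatorname{opt}(\bar c)+\int_0^{\lambda_1}s\le\operatorname{opt}(\bar c)+\frac k4\,(cx-\bar cx).$$
It thus suffices to treat $\bar c$. Its hard arcs have total $x$-value at most $s(\lambda_1)\le4$.

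Apply Remark 1(i) to $\bar c$. Then turn every Steiner node reachable from $I$ by a zero cost path into a demand node. Since $x_e\ge1$ on zero cost arcs, $x$ remains feasible. The optimum does not decrease, and no new hard arc or charged node appears. $\square$

From now on, $K$ and the levels are defined afresh for an instance satisfying Claim 1. Let $\lambda^*$ be the least $\lambda\ge0$ with $s(\lambda)\le1/2$. Put $c'_e=(c_e-\varphi_v(\lambda^*))^+$ if $e$ enters $v\in K$, and $c'_e=c_e$ otherwise. Let
$$C_i=\sum_{e\in\delta^-(i)}c_ex_e\quad(i\in I),\qquad C=\sum_{i\in I}C_i,\qquad C'=c'x.$$
Then $C\le C'$, and (4) gives
$$cx=\int_0^{\lambda^*}q+C'. \tag{7}$$

Give each arc the *length* $d_e=c'_e/C'$, increased by one if $e$ is hard. If $C'=0$, then $c'=0$ and we read the quotient as zero. By Claim 1, $dx\le5$, so each random path of Remark 1(ii) has expected length at most $5$. Let $V(n)$ be the set of nodes at distance at most $n$ from $r$. Then $I\subseteq V(5)$.

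**Claim 2** *We may assume that, for some integer $n$ with $D\le n<2D$, no arc with $c'_e=0$ leaves $W=V(n)$.*

**Proof.** Suppose that at least $D$ nodes of $K$ lie outside $V(D)$. By Markov's inequality, each random path stays in $V(D)$ with probability at least $1-5/D$. Hence $x/(1-5/D)$ is feasible in $G[V(D)]$, which has at most $k-D$ charged nodes. By Theorem 5(ii),
$$\operatorname{opt}(c)\le\frac{(k-D+7)/4+\sqrt{k+3}}{1-5/D}\;cx\le\frac k4\,cx$$
for large $k$. Here we used $D/4\ge\frac52\sqrt k$ and $\frac k4\cdot\frac5D\le\frac18\sqrt k$. In this case we are done.

Otherwise, one of the $D$ intervals $(n,n+1]$ with $D\le n<2D$ contains the distance of no node of $K$. An arc with $c'_e=0$ either has length zero, or has length one and enters $K$. So it cannot leave $V(n)$. $\square$

The next proof completes a square. A similar step yields the bound $n/4$ of Hof et al. [11] for a different quantity, the critical threshold value of a simple game with $n$ players.

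**Claim 3** *There is a set $X\subseteq K$ with $|X|\le9/\eta^2$ such that*
$$s(\lambda)+a_u(\lambda)-(1-\mu)\le\rho\,q(\lambda)\qquad\text{for all }\lambda\ge0\text{ and }u\in K\setminus X.$$

**Proof.** Write $a_v=\frac2k(1+\theta_v)$ and $\Theta=\sum_{v\in K}\theta_v^2$. Expanding both sides shows that
$$s+a_u-(1-\mu)=\frac k4\,q+\frac{2+2\theta_u-\Theta}{k}+\mu. \tag{8}$$
If $\Theta(\lambda)\ge9$, then $2+2\theta_u-\Theta\le3-(\sqrt\Theta-1)^2\le-1$. In that case (8) is at most $kq/4$ for every $u$. If this happens for all $\lambda$, take $X=\emptyset$.

Otherwise let $\lambda_0$ be the least $\lambda$ with $\Theta(\lambda)<9$, and put $X=\{v\in K\mid\theta_v(\lambda_0)>\eta\}$. Then $|X|\le9/\eta^2$. Suppose that $\Theta(\lambda)<9$ and $u\notin X$. Since $\theta_u$ is nonincreasing, $\theta_u(\lambda)\le\eta$. Also $|\sum_v\theta_v(\lambda)|\le3\sqrt k$, so $q(\lambda)\ge\frac4k(1-6/\sqrt k)$. For large $k$, the last two terms of (8) therefore add up to at most
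$$\frac{2+2\eta+1/k}{k}\le\left(\frac12+\eta\right)q(\lambda).\qquad\square$$

For each $v\in K$ which is entered by an arc from $I$, fix a cheapest such arc and call its tail a *hub*. There are at most $k$ hubs.

For each $i\in I$, fix a random path as in Remark 1(ii). The *gate* of a path is the head of its last hard arc, or $r$ if it has no hard arc. Let $f_i(v)$ be the probability that the path to $i$ has length at most $20$ and gate $v$. By Markov's inequality and Remark 1(ii),
$$f_i(K\cup\{r\})\ge\frac34,\qquad f_i(v)\le a_v(0)\quad(v\in K).$$
We say that $Z\subseteq K$ *serves* $i$ if $f_i(Z\cup\{r\})\ge8/k$.

**Claim 4** *Some $Z\subseteq K\cap V(20)$ with $|Z|=O(\log k)$ serves every hub and satisfies $\sum_{i\text{ unserved}}C_i\le C/k^2$.*

**Proof.** We use the greedy covering argument of [13]. Give $i\in I$ the weight $\nu_i=k^2C_i/C$, read as zero if $C=0$, and increase it by one if $i$ is a hub. The total weight is at most $2k^2$. It suffices to make the unserved weight smaller than one. Put
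$$n_i=\lceil64-8k\,f_i(Z\cup\{r\})\rceil^+,\qquad\Psi=\sum_{i\in I}\nu_in_i .$$
An unserved node has $1\le n_i\le64$, and a served node has $n_i=0$. For $Z=\emptyset$ we have $\Psi\le128k^2$.

For an unserved $i$, let $N_i=\{v\in K\setminus Z\mid f_i(v)\ge1/(8k)\}$. If $k\ge64$, then
$$\sum_{v\in N_i}a_v(0)\ge f_i(N_i)\ge\frac34-\frac8k-\frac18\ge\frac12 .$$
By Claim 1, $\sum_{v\in K}a_v(0)\le4$. Averaging with the weights $a_v(0)$ gives a node $v$ which lies in $N_i$ for at least one eighth of the unserved weight. If $\Psi>0$, this node is the gate of a path of length at most $20$, so $v\in V(20)$.

Adding $v$ to $Z$ lowers each of the corresponding $n_i$ by at least one, and hence lowers $\Psi$ by at least $\Psi/512$. After at most $\lceil512\ln(128k^2)\rceil$ steps, $\Psi<1$. $\square$

Fix a shortest path arborescence for $d$, rooted at $r$. Let $P$ be the union of its paths to the nodes of $Z\cup(X\cap W)$, and let $V_P$ be the node set of $P$ together with $r$. There are $O(k^{2/5})$ such paths. Each lies in $W$ and has length at most $2D$. So $d(P)=O(k^{9/10})$, and for large $k$ we have $d(P)\le k/64$. Writing $K_0$ for the set of heads of the hard arcs of $P$, we obtain
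$$|K_0|\le\frac k{64},\qquad c'(P)\le\frac k{64}\,C'. \tag{9}$$

Run Procedure L with $T_0=V_P\cup I\subseteq W$ and $\mu=k^{-2}$. Whenever it chooses an arc from $I$ to a node $v$, we have $v\in K$ by Claim 1. We then use the fixed cheapest arc from $I$ to $v$, which also has least level. Thus every arc of $B$ with tail in $I$ starts at a hub.

**Claim 5** *$c(P)+c(B)\le\rho\int_0^{\lambda^*}q+\frac k{64}\,C'$.*

**Proof.** Since $s(\lambda^*)\le1/2<1-\mu$, Theorem 4 gives $K(\lambda^*)=\emptyset$. Hence $c'_e=0$ for all $e\in B$, and $T\subseteq W$ by Claim 2. As $X\cap W\subseteq T_0$, no set $K(\lambda)$ meets $X$.

Since $P$ enters each node at most once, $c(P)\le c'(P)+\sum_{v\in K_0}\varphi_v(\lambda^*)$. Together with (5), this gives
$$c(P)+c(B)\le c'(P)+\int_0^{\lambda^*}\sum_{v\in K_0\cup K(\lambda)}a_v(\lambda)\,d\lambda .$$
Fix $\lambda<\lambda^*$.

*Case 1.* $K(\lambda)\ne\emptyset$. The integrand is at most $\rho\,q(\lambda)$ by (6) and Claim 3.

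*Case 2.* $K(\lambda)=\emptyset$. Here $q\ge s^2/k>1/(4k)$. By (9), the integrand is at most $\sqrt{kq/64}\le kq/4$.

The claim now follows from the bound on $c'(P)$ in (9). $\square$

**Claim 6** *$\operatorname{opt}(c)\le c(P)+c(B)+(k/8+1)\,C$.*

**Proof.** On the arcs of $G[T]$, let $z=\chi^{P\cup B}+z'$, where
$$z'_e=\begin{cases}0,&\text{if }e\text{ is hard},\\ k^2x_e,&\text{if }e\text{ enters an unserved demand node},\\ (k/8)\,x_e,&\text{otherwise}.\end{cases}$$
By Claim 4, $cz'\le(k/8+1)C$. By Theorem 1, it remains to show that $z$ spans $T$. Let $U\subseteq T\setminus\{r\}$ be nonempty. We may assume that no arc of $P\cup B$ enters $U$, so $U\cap V_P=\emptyset$.

*Case 1.* $U$ contains a served demand node $i$. With probability at least $8/k$, the random path to $i$ has its gate in $Z\cup\{r\}\subseteq V_P$. The part of the path after the gate uses only zero cost arcs and arcs entering $I$. It stays in $T$, because $I\subseteq T$ and no zero cost arc leaves $T$. It starts outside $U$ and ends inside $U$. Hence the arcs of $G[T]$ which enter $U$ and are not hard have total $x$-value at least $8/k$. Their total $z$-value is at least one.

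*Case 2.* $U$ contains no served demand node. Then $U$ contains no hub. Every Steiner node of $T$ is reachable along $B$ from $V_P$ or from a hub, and $B$ does not enter $U$. So $U$ contains no Steiner node either, and it consists of unserved demand nodes. By Remark 1(iii), the arcs from $T\setminus U$ to $U$ have total $x$-value greater than $\mu=k^{-2}$. Their total $z$-value is at least one. $\square$

By Claims 5 and 6, $C\le C'$ and (7),
$$\operatorname{opt}(c)\le\rho\int_0^{\lambda^*}q+\left(\frac k{64}+\frac k8+1\right)C'\le\rho\,cx$$
for large $k$. This proves Theorem 6. $\square$

Theorems 3, 5 and 6 give the quantitative form of Myung's theorem.

**Corollary 1** *As $k\to\infty$, $\gamma(k)=k/4+1/2+o(1)$, and the facet (3) with $t=\lceil k/2\rceil$ attains this value up to $o(1)$. As $\sigma\to\infty$, a valid inequality with nonnegative coefficients and strength $\sigma$ must charge at least $4\sigma-2-o(1)$ Steiner nodes.*

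Finally, regard $x\in Q$ as a vector of arc capacities. Network coding then multicasts from $r$ to $I$ at rate one [2], whereas routing achieves the value of a maximum fractional packing of Steiner arborescences. The link between this ratio and the integrality gap is due to Agarwal and Charikar [1]. It shows that combination networks are extremal for a given number of relay nodes, up to an additive $o(1)$.

**Corollary 2** *Suppose that $|J|\le k$ and $x\in Q$. Then Steiner arborescences can be fractionally packed into $x$ with total weight at least $1/\gamma(k)$. The largest gain of coding over routing in directed multicast networks with $k$ Steiner nodes is $4/3$ for $k=1$, and $k/4+1/2+o(1)$ as $k\to\infty$.*

**Proof.** By linear programming duality, the maximum packing has value $\min\{cx\mid c\ge0,\ \operatorname{opt}(c)\ge1\}$, which is at least $1/\gamma(k)$. The instances in Theorems 2 and 3 have exactly $1$ and $k$ Steiner nodes, respectively, and they give the matching lower bounds on the gain. $\square$
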